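# The minimax length of safe paths when sensor noise decreases near the obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vehicle has to join two points in the plane among disjoint, smooth, positively curved convex obstacles of known shapes and unknown positions. It starts with a map worth $n$ readings and takes $n$ more per unit time. The errors are isotropic Gaussian with reported variances, and their standard deviation behaves like $d^\alpha$ at a small distance $d$ from an obstacle. The collision probability must be at most $\delta$ whatever the variances are, where $n\delta\to0$ and $\log(1/\delta)=n^{o(1)}$. When the shortest path is unique and bends around every obstacle it touches, we find the exact first-order asymptotics of the least possible excess length. The criterion is local minimax over the positions and the calibration of the sensor. There is a phase transition at $\alpha=1/2$. Below it, the excess has order $(\log(1/\delta)/n)^{1/(2-2\alpha)}$. Above it, the excess is an explicit constant times $1/n$ and does not depend on $\delta$. One sequential procedure with smooth trajectories attains the optimal constant for every $\alpha\ge0$, without knowing how the noise depends on distance.

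**Key words:** Autonomous vehicle, confidence sequences, local minimax risk, partial vision, phase transition, shortest path.

## 1 Introduction

A vehicle that knows the obstacles only through noisy readings has to keep clear of them, and the clearance lengthens its route. Dias, Garcia and Zambom [7] treated this as an estimation problem. They surround each obstacle by a confidence ellipse built from $n$ readings, minimize a penalized length over B-splines, and prove convergence to the noiseless solution. Their section on partial vision ends with two difficulties. First, a smooth path that is recomputed at checkpoints may be unable to turn in time. Second, they ask how readings taken at different places should be combined when the errors decrease as the vehicle approaches an obstacle. Behind both lies a quantitative question: how short can a safe path be?

Later work established consistency for Markovian readings [8] and for moving obstacles [14]. In robotics, planning with position-dependent sensing is handled by searching a space of poses and covariances, see [4, 6]. Axelrod, Kaelbling and Lozano-Pérez [2] certify the safety of policies that replan as readings arrive, and Paternain and Ribeiro [12] prove safety and convergence for a stochastic potential method. Saligrama [13] bounds the regret of uniformly safe controllers from below, in terms of the information gathered before a risky action. The conflict between early and well-informed course corrections goes back to Bather and Chernoff [3]. To our knowledge, even the optimal order of the excess length under distance-dependent noise has not been determined.

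We find this order and its constant in the model described in the abstract. Put $\varepsilon=2\log(1/\delta)/n$.

| Standard deviation at small distance $d$ | Order of the minimax excess length |
|---|---|
| bounded away from zero | $\varepsilon^{1/2}$ |
| $cd^\alpha$, $0<\alpha<1/2$ | $\varepsilon^{1/(2-2\alpha)}$ |
| $cd^{1/2}$ | $\varepsilon\log n$ |
| $cd^\alpha$, $\alpha>1/2$ | $1/n$ |

Three features stand out. (i) A path fixed at departure cannot improve on the first row, whereas an on-board sensor of arbitrarily short range can reach the last. (ii) In the last row safety is free to first order. The whole cost comes from aiming at the next tangency point before its position is known. (iii) The lower bounds allow arbitrary motions of speed at most one, including stops and detours to gather information. Yet they are attained by trajectories whose maximal curvature asymptotically does not exceed that of the noiseless path.

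The statistical tools are classical: local minimax bounds [9], change of measure [11, 13] and confidence sequences [10]. The exponent $1/(2-2\alpha)$ also occurs in active learning of a threshold [5]. The new work lies in the interaction of these tools with the geometry, because the clearance determines both the length of the path and the quality of the data.

Section 2 contains the deterministic geometry and Section 3 the stochastic model, with the constants in (3.3). The lower bound is proved in Section 4. Section 5 constructs the procedure and ends with the main result, Theorem 5.1.

## 2 A deterministic problem

Let $A,B\in\mathbb R^2$, and let $K_1,\dots,K_L$ be compact convex sets whose boundaries are $C^\infty$ with positive curvature. A *configuration* is a vector $\xi=(\xi_1,\dots,\xi_L)$ such that the obstacles $\xi_i+K_i$ are pairwise disjoint and contain neither $A$ nor $B$. We write $|\xi|=\max_i|\xi_i|$. Let $\Phi_i$ be the signed distance to $\partial K_i$, positive outside, and put $d_i(x)=\Phi_i(x-\xi_i)$.

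Let $D_\xi(x)$ be the length of a shortest path from $x$ to $B$ avoiding the interiors of the obstacles, and put $D(\xi)=D_\xi(A)$. Such a path is a $C^1$ concatenation of segments and boundary arcs. We call $\xi$ *regular* if the shortest path from $A$ is unique and meets each obstacle either not at all or along one arc of positive length.

Throughout, $\xi^\circ$ is a fixed regular configuration whose shortest path $\gamma$ meets $q\ge1$ obstacles, numbered $1,\dots,q$ in order. We parametrize $\gamma$ by arc length and denote its absolute curvature by $\kappa$. The $j$th arc is $\gamma([a_j,b_j])$, and $b_0=0$. At the ends of an arc, $\kappa$ means the curvature of the obstacle. Distances for $\xi^\circ$ are written $d_i^\circ$. The letters $c,C$ without subscripts denote positive constants that may change from line to line. Positive curvature gives

$$d_j^\circ(\gamma(t))\asymp(a_j-t)^2,\qquad 0\le t\le a_j. \tag{2.1}$$

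**Lemma 2.1** *(a) Every $\xi$ near $\xi^\circ$ is regular. Its shortest path meets the same obstacles, and the tangency points depend smoothly on $\xi$.*

*(b) Let $X:[0,T]\to\mathbb R^2$ join $A$ to $B$ with speed at most one, avoiding the interiors of the obstacles of $\xi$. If $\xi\to\xi^\circ$ and $T-D(\xi)\to0$, then $\sup_t|X_t-\gamma(t\wedge D(\xi^\circ))|\to0$.*

*(c) Let $b_{j-1}<t<a_j$. For $(x,\xi)$ near $(\gamma(t),\xi^\circ)$ we have $\nabla D_\xi(x)=-\mathbf t_j(x-\xi_j)$, where the smooth unit vector $\mathbf t_j$ points along the relevant tangent from $x$ to obstacle $j$. At $(\gamma(t),\xi^\circ)$, the gradient of its angle with respect to $\xi_j$ has norm $1/(a_j-t)$.*

**Proof.** Small translations of the obstacles are realized by diffeomorphisms that fix $A,B$ and are $C^1$-close to the identity. Hence $D$ is continuous, and (b) follows from the Arzelà–Ascoli theorem and uniqueness.

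By (b), a shortest path for $\xi$ can touch only obstacles $j\le q$, and only at times near $[a_j,b_j]$. It must touch each of them, since $\gamma$ turns there by a positive angle. Its segments are therefore tangents close to those of $\gamma$. These are locally unique and smooth by the implicit function theorem, which proves (a).

The same argument applies with a starting point near $\gamma(t)$, and the first variation of length gives the gradient in (c). Finally, the tangent line with outer normal $\nu$ satisfies $\nu\cdot(x-\xi_j)=\max_{y\in K_j}\nu\cdot y$. Differentiating shows that its angle changes by $\pm\nu\cdot d\xi_j$ divided by the distance from $x$ to the tangency point. □

Prolong $\gamma$ slightly by segments at both ends. A point near this curve has coordinates $(s,y)$, where $\gamma(s)$ is its projection and $y$ is its signed offset.

**Lemma 2.2** *Let $X$ be as in Lemma 2.1(b) with $\xi=\xi^\circ$, and let $T-D(\xi^\circ)$ be small. Then $T-D(\xi^\circ)=\int_0^T(1-\dot s)\,dt$, and almost everywhere*

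$$1-\dot s\ge\frac{\dot y^2}{2},\qquad 1-\dot s\ge\frac{\kappa(s)|y|}{1+\kappa(s)|y|}. \tag{2.2}$$

*In particular $0\le t-s(t)\le T-D(\xi^\circ)$. When $s\in[a_j,b_j]$ we have $|y|=d_j^\circ(X_t)$.*

**Proof.** Along an arc the path lies on the outer side, so $(1+\kappa|y|)^2\dot s^2+\dot y^2\le1$. The same inequality holds along segments, with $\kappa=0$. All the statements follow. □

For the upper bound we need to expand the length around an estimated path. Let $\xi,\tilde\xi$ be near $\xi^\circ$, and put $\Delta=\xi-\tilde\xi$. Mark the objects belonging to $\tilde\xi$ with a tilde. Let $w^*(u)$ vanish at both ends of $[0,D(\tilde\xi)]$, equal $\Delta_j$ on $[\tilde a_j,\tilde b_j]$, and be affine in between. The curve $\Gamma=\tilde\gamma+w^*$ consists of arcs of the true obstacles joined by chords. On each chord let $\nu$ be a unit normal.

**Lemma 2.3** *Suppose $|\Delta|\le\rho$, and let $e(u)\in\mathbb R^2$ be Lipschitz, zero at both ends, with $|e'|\le\eta$. For small $\rho,\eta$, the length of $\Gamma+e$ exceeds $D(\xi)$ by at most*

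$$\int_{\rm arcs}\big(\tilde\kappa|e|+C|e'|^2\big)+\Big(\frac12+C(\eta+\rho)\Big)\int_{\rm chords}(\nu\cdot e')^2+C\rho\sum_j\big(|e(\tilde a_j)|+|e(\tilde b_j)|\big)+C\rho^3 .$$

**Proof.** Consider a segment of the true shortest path, of length $\ell$. By Lemma 2.1(a), the ends of the corresponding chord are displaced along the obstacles by signed arc lengths $s_1,s_2=O(\rho)$. The chord has component $\ell+s_2-s_1+O(\rho^3)$ along the segment and $O(\rho^2)$ across it. The term $s_2-s_1$ cancels against the changes in the adjacent arcs. Thus $\Gamma$ has length $D(\xi)+O(\rho^3)$.

If $\mathbf t,\nu$ are the unit tangent and normal of $\Gamma$, then

$$|\Gamma'+e'|\le|\Gamma'|+\mathbf t\cdot e'+\frac{(\nu\cdot e')^2}{2(|\Gamma'|+\mathbf t\cdot e')},\qquad |\Gamma'|=1+O(\rho).$$

Integrate $\mathbf t\cdot e'$ by parts. We have $|\mathbf t'|=\tilde\kappa$ on the arcs and $\mathbf t'=0$ on the chords, and $\mathbf t$ jumps by $O(\rho)$ at the junctions. □

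## 3 A stochastic problem. Readings along the way

The vehicle knows $A,B$ and the sets $K_i$, but not $\xi$. At time $k/n$ it receives, for each obstacle, a precision $P_{k,i}\in[0,\infty)$ and a reading

$$Y_{k,i}\sim N_2(\xi_i,P_{k,i}^{-1}\,\mathrm{Id}).$$

These laws are conditional on the past, and readings of different obstacles are conditionally independent. Precision zero means that the obstacle is not seen. At time zero $P_{0,i}=np_0$ for a fixed $p_0>0$. We call $Y_0$ the *map*. It corresponds to the average of the $n$ initial readings in [7].

A *sensor* is any measurable rule giving $P_{k,i}$, $k\ge1$, from the earlier readings and the path up to time $k/n$. The vehicle sees the precisions but does not know the rule.

A *strategy* chooses the path $X$ on $[k/n,(k+1)/n]$ from the data received up to time $k/n$, possibly with randomization. The path starts at $A$, has speed at most one, and stops at the time $T$ when it reaches $B$. A collision occurs if $d_i(X_t)\le0$ for some $i,t$. The strategy is *$\delta$-safe* if the collision probability is at most $\delta$ for every configuration and every sensor. Its loss is

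$$\mathcal L=\begin{cases}\min\{T-D(\xi),1\},&\text{if there is no collision},\\ 1,&\text{otherwise}.\end{cases}$$

At unit speed, $T-D(\xi)$ is the excess length. We assume throughout that $\delta=\delta_n$ satisfies

$$n\delta\to0,\qquad \log(1/\delta)=n^{o(1)}, \tag{3.1}$$

and we put $z=\sqrt{2\log(1/\delta)}$ and $\varepsilon=z^2/n$. For example, $\delta=n^{-a}$ is allowed for every $a>1$.

### 3.1 The profile of the sensor

A *profile* consists of continuous functions $\pi_i:(0,\infty)\to[0,\infty)$ giving the nominal precision at each distance. They may vanish beyond a finite range. We assume one of the following.

1. Each $\pi_i$ extends continuously to $0$. We call this the case $\alpha=0$.
2. For some $\alpha>0$ and $c_i>0$, we have $\pi_i(d)\sim(c_id^\alpha)^{-2}$ as $d\to0$.

For small $\varrho>0$, let $\mathcal N(\varrho)$ be the set of pairs formed by a configuration with $|\xi-\xi^\circ|\le\varrho$ and a sensor such that, for $k\ge1$,

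$$|P_{k,i}-\pi_i(d)|\le\varrho\,(1+\pi_i(d))\quad\text{whenever } d=d_i(X_{k/n})>0.$$

The local minimax risk is

$$\mathcal R_n(\varrho)=\inf_{\delta\text{-safe strategies}}\ \sup_{\mathcal N(\varrho)}\mathbb E\,\mathcal L .$$

**Remark.** Some uncertainty about the calibration is necessary. A vehicle certain that $P_{k,i}=\pi_i(d)$ could read exact distances from the reported precisions. Like the coverage of the ellipses in [7], safety here must hold whatever the reported variances are.

Define

$$J_j(t)=p_0+\int_0^t\pi_j\big(d_j^\circ(\gamma(s))\big)\,ds,\qquad H_j(x)=\Big(\frac{c_j^2\,\varepsilon}{(1-\alpha)x}\Big)^{1/(2-2\alpha)}. \tag{3.2}$$

The function $J_j$ is used for $t<a_j$, and for all $t$ if $\alpha=0$. The function $H_j$ is used for $0<\alpha<1$. The risk will turn out to be

$$r_n=\begin{cases}
\displaystyle \sqrt\varepsilon\,\sum_{j=1}^q\int_{a_j}^{b_j}\frac{\kappa(t)}{\sqrt{J_j(t)}}\,dt,&\alpha=0,\\[3mm]
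\displaystyle \sum_{j=1}^q\int_{a_j}^{b_j}\kappa(t)H_j(t-a_j)\,dt,&0<\alpha<\frac12,\\[3mm]
\displaystyle \frac23\,\varepsilon\log n\,\sum_{j=1}^q c_j^2\,\kappa(a_j),&\alpha=\frac12,\\[3mm]
\displaystyle \frac1{2n}\sum_{j=1}^q\int_{b_{j-1}}^{a_j}\frac{dt}{(a_j-t)^2J_j(t)},&\alpha>\frac12.
\end{cases} \tag{3.3}$$

The integral in the second line converges precisely when $\alpha<1/2$. By (2.1), $J_j(t)\asymp(a_j-t)^{1-4\alpha}$ for $\alpha>1/4$, so the last integral converges precisely when $\alpha>1/2$.

### 3.2 Weighted readings

Fix an obstacle and drop its index. Take predictable weights $0\le W_k\le P_k$ with $W_0=np_0$, and put

$$I_k=\sum_{l\le k}W_l,\qquad M_k=\sum_{l\le k}W_l(Y_l-\xi).$$

The following estimates use the standard peeling argument, see [10].

**Lemma 3.1** *For every strategy and sensor, every unit vector $v$, all $y,V>0$ and all small $\lambda>0$:*

*(a) $\mathbb P(\exists k:\ v\cdot M_k\ge y,\ I_k\le V)\le e^{-y^2/2V}$.*

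*(b) $\mathbb E\sup_{k:\,I_k\ge V}|M_k/I_k|^2\le C/V$, where an empty supremum is zero.*

*(c) $\mathbb P\big(\exists k:\ I_k\le n^4,\ |M_k|\ge(1+\lambda)y\sqrt{I_k}\big)\le C\lambda^{-2}(\log n)\,e^{-(1+\lambda)y^2/2}$.*

**Proof.** Since $W_k\le P_k$, the process $\exp(\theta v\cdot M_k-\theta^2I_k/2)$ is a supermartingale with mean at most one. Its maximal inequality with $\theta=y/V$ gives (a).

By (a), $\mathbb E\sup_{I_k\le V}|M_k|^2\le CV$. Summing over the ranges $2^lV\le I_k\le2^{l+1}V$ gives (b).

For (c), cover $[np_0,n^4]$ by $O(\lambda^{-1}\log n)$ intervals of ratio $1+\lambda/2$. Choose $O(1/\lambda)$ unit vectors such that $\max_v v\cdot M\ge(1-\lambda/8)|M|$ for all $M$. Now apply (a) and use $(1+\lambda)^2(1-\lambda/8)^2/(1+\lambda/2)\ge1+\lambda$. □

## 4 A lower bound

In this section $W_k=P_k$. The *nominal sensor* has $P_{k,i}=\pi_i(d_i^\circ(X_{k/n}))$ when this distance is positive, and $P_{k,i}=0$ otherwise. We first show that every safe strategy keeps almost a full confidence radius from each obstacle, at all times simultaneously.

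**Lemma 4.1** *Fix $j$ and $\eta\in(0,1)$. Run any sequence of $\delta$-safe strategies at $\xi^\circ$ with the nominal sensor. With probability tending to one,*

$$d_j^\circ(X_t)>(1-\eta)\,z/\sqrt{I_k}\quad\text{for all $k$ with $I_k\le n^4$ and all } t\in[k/n,(k+1)/n]. \tag{4.1}$$

**Proof.** We may discard the event of a collision. Suppose that (4.1) fails at $(k,t)$. In a fixed geometric grid of $O(\log n)$ values there is an $h$ with

$$1-\eta/2\le h\sqrt{I_k}/z\le1-\eta/3 .$$

All these values may be taken at most $z/\sqrt{np_0}$, which tends to zero. In a fixed finite set of unit vectors there is a $v$ with $v\cdot\nabla d_j^\circ(X_t)\ge1-\eta/4$. For large $n$,

$$d_j^\circ(X_t-hv)\le d_j^\circ(X_t)-(1-\eta/4)h+Ch^2<0 .$$

Thus the vehicle is inside obstacle $j$ shifted by $hv$.

For fixed $(h,v)$, let $k^*$ be the first step whose piece of path meets this shifted obstacle, and let

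$$E=\{k^*<\infty,\ h^2I_{k^*}\le(1-\eta/3)^2z^2\}.$$

The index $k^*$ is a stopping time. Let $\mathbb P'$ be the law for the shifted configuration and the same sensor rule. Safety gives $\mathbb P'(E)\le\delta=e^{-z^2/2}$. Up to step $k$, the likelihood ratio $d\mathbb P/d\mathbb P'$ is $\exp(-hv\cdot M_k+h^2I_k/2)$. Split $E$ according to whether $-hv\cdot M_{k^*}\ge\eta z^2/6$, and use Lemma 3.1(a):

$$\mathbb P(E)\le e^{-\eta^2z^2/72}+\delta\exp\Big(\frac{\eta z^2}6+\frac{(1-\eta/3)^2z^2}2\Big)\le2e^{-\eta^2z^2/72}.$$

Since $z^2\ge2\log n$ for large $n$, the sum over $(h,v)$ tends to zero. □

**Lemma 4.2** *Let $\alpha\le1/2$. At $\xi^\circ$ with the nominal sensor, every sequence of $\delta$-safe strategies has $\mathbb E\mathcal L\ge(1-o(1))r_n$.*

**Proof.** It suffices to consider subsequences on which $\mathbb E\mathcal L\le2r_n$. In this proof let $\tau=1/\log n$ if $\alpha<1/2$, and $\tau=\varepsilon^{1/3}\log n$ if $\alpha=1/2$. Fix a small $\eta$. With probability tending to one, (4.1) holds for all $j\le q$ and

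$$\mathcal L\le r_n\log n=o(\tau^3).$$

We work on this event. The path is uniformly close to $\gamma$, and Lemma 2.2 gives

$$\mathcal L\ge(1-o(1))\sum_j\int_{a_j+\tau}^{b_j}\kappa(t)\,d_j^\circ(X_t)\,dt. \tag{4.2}$$

If $\alpha=0$, then $I_k=n(J_j(k/n)+o(1))$ uniformly. Insert (4.1) in (4.2) and let $\eta\to0$.

Now let $\alpha>0$, fix $j$, and write $a=a_j$. We first bound the information collected before time $a-\tau$. By (4.2), some $t_1\in[a+\tau,a+2\tau]$ has $|y(t_1)|\le C\mathcal L/\tau=o(\tau^2)$. By (2.2) and the Cauchy–Schwarz inequality, for $t\le a-\tau$,

$$|y(t)|\le o(\tau^2)+\sqrt{6\mathcal L\,(a-t)}=o\big((a-t)^2\big).$$

Since $s(t)\le t$, (2.1) gives $d_j^\circ(X_t)\ge c(a-t)^2$. Also $\pi_j(d)\le C/d$ for bounded $d$. Hence, with $k_0=\lfloor n(a-\tau)\rfloor$, we have $I_{k_0}\le Cn/\tau$. Therefore

$$(I_{k_0}/z^2)^{1-\alpha}\le C(\varepsilon\tau)^{\alpha-1}=o(\tau/\varepsilon).$$

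For $k\ge k_0$, apply (4.1) at time $(k+1)/n$. It gives

$$I_{k+1}-I_k\le(1+C\eta)\,c_j^{-2}(I_k/z^2)^\alpha .$$

By concavity of $x^{1-\alpha}$,

$$(I_k/z^2)^{1-\alpha}\le o(\tau/\varepsilon)+(1+C\eta)\frac{(1-\alpha)(k-k_0)}{c_j^2\,\varepsilon\,n}.$$

This keeps $I_k$ below $n^4$ up to time $b_j$, so (4.1) applies at every step of the induction. Using it once more, we obtain

$$d_j^\circ(X_t)\ge(1-C\eta)H_j(t-a+2\tau),\qquad a\le t\le b_j .$$

Insert this in (4.2). For $\alpha<1/2$ the result is $(1-C\eta-o(1))r_n$. For $\alpha=1/2$ we get the same, because $H_j(x)=2c_j^2\varepsilon/x$ and $\log(1/\tau)\sim\frac13\log n$. Let $\eta\to0$. □

Above the threshold the obstruction is different. The excess length controls the integrated squared error in the heading, and the correct heading has to be estimated.

**Lemma 4.3** *Let $\alpha>1/2$ and $\varrho>0$. Every sequence of strategies has $\sup_{\mathcal N(\varrho)}\mathbb E\mathcal L\ge(1-o(1))r_n$.*

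**Proof.** Fix a small $\eta>0$, and then a sufficiently small $\eta'>0$. Let $\sigma$ be the first time at which $|X_t-\gamma(t\wedge D(\xi^\circ))|\ge\eta'$. To each $\xi$ attach the following sensor. If $j\le q$ and $k/n\le\min\{\sigma,a_j-\eta\}$, set

$$P_{k,j}=\pi_j\big(d_j^\circ(\gamma(k/n))\big).$$

In all other cases set $P_{k,i}=\pi_i(d_i(X_{k/n}))$, or zero if the distance is not positive. By uniform continuity, the pair belongs to $\mathcal N(\varrho)$ whenever $|\xi-\xi^\circ|\le\eta'$.

Give the $\xi_i$ independent priors $N_2(\xi_i^\circ,(V/n)\mathrm{Id})$, with $V$ fixed, and put $\mathcal L=1$ if $\xi$ is not a configuration. The prior probability that $|\xi-\xi^\circ|>\eta'$ is $o(1/n)$. So it suffices to bound the Bayes risk, and we may assume that this risk is $O(1/n)$.

By Lemma 2.1(b), $X$ then converges uniformly to $\gamma$ in probability. In particular, with probability tending to one, $\mathcal L<1$ and $\sigma>a_q$. Along a collision-free path, $t+D_\xi(X_t)$ is nondecreasing from $D(\xi)$ to $T$. Lemma 2.1(c) and $|\dot X|\le1$ therefore give, with probability tending to one,

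$$\mathcal L\ge\sum_j\int_{b_{j-1}+\eta}^{a_j-\eta}(1-\dot X_t\cdot\mathbf t_j)\,dt\ge\frac12\sum_j\int_{b_{j-1}+\eta}^{a_j-\eta}\big|\dot X_t-\mathbf t_j(X_t-\xi_j)\big|^2dt. \tag{4.3}$$

Fix $t$ in the $j$th interval. Condition on the data up to time $t$ and on the randomization. For almost every $t$, this determines $X_t$ and $\dot X_t$. The $\xi_i$ remain independent under the posterior, because each new datum about obstacle $i$ depends only on the past and on $\xi_i$. On $\{\sigma>t\}$ the precisions for obstacle $j$ have been deterministic. Thus the posterior of $\xi_j$ is isotropic Gaussian with precision $n(J_j(t)+1/V+o(1))$. Its mean $\mu$ tends to $\xi_j^\circ$ in probability.

By Lemma 2.1(c), the component of $\sqrt n\,[\mathbf t_j(X_t-\xi_j)-\mathbf t_j(X_t-\mu)]$ normal to $\gamma$ has a conditional law converging in probability to that of

$$G_t\sim N\Big(0,\frac1{(a_j-t)^2(J_j(t)+1/V)}\Big).$$

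For every real $y$ and $m>0$ we have $\mathbb E\min\{(y-G_t)^2,m\}\ge\mathbb E\min\{G_t^2,m\}$. This is the one-dimensional case of Anderson's inequality [1]. The truncated square is bounded and Lipschitz, so the normal approximation is uniform in $y$ and events of vanishing probability may be ignored. By (4.3) and Fatou's lemma,

$$\liminf n\,\mathbb E\mathcal L\ge\frac12\sum_j\int_{b_{j-1}+\eta}^{a_j-\eta}\mathbb E\min\{G_t^2,m\}\,dt .$$

Let $m,V\to\infty$ and $\eta\to0$. □

## 5 Partial vision. A sequential procedure

### 5.1 The algorithm

Let $\lambda=1/\log\log n$. For each obstacle use the weights $W_k=\min\{P_k,n^4-I_{k-1}\}$, $k\ge1$, and set

$$\hat\xi_k=\frac1{I_k}\sum_{l\le k}W_lY_l,\qquad R_k=\frac{(1+\lambda)z}{\sqrt{I_k}},\qquad \rho=R_0\asymp\sqrt\varepsilon .$$

The open disc with center $\hat\xi_k$ and radius $R_k$ is a *confidence disc*. Let $\mathcal C$ be the event that all confidence discs, for all obstacles and times, contain the true positions. Let $\mathcal C'\subset\mathcal C$ be the event that always $|\hat\xi_k-\xi|\le z^{-1/2}R_k$. Lemma 3.1(c), with $y=z$ and with $y=\sqrt z$, gives for large $n$

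$$\mathbb P(\mathcal C)\ge1-\delta,\qquad \mathbb P(\mathcal C')=1-o(1), \tag{5.1}$$

uniformly over all configurations and sensors.

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix also a smooth positive $G$ with $G(\zeta)=1/|\zeta|$ for $|\zeta|\ge1$. The vehicle follows, at unit speed, a curve $X(u)=\tilde\gamma(u)+w(u)$ constructed as follows.

1. Put $\tilde\xi=Y_0$. If this is not a regular configuration, halt. Otherwise compute its shortest path $\tilde\gamma$ and put $w(0)=0$.

2. Stage $j$ covers $u\in[\tilde b_{j-1},\tilde b_j]$. Write $x=u-\tilde a_j\in[-\ell,\ell']$, and let $U(x)=(\hat\xi_j-\tilde\xi_j,R_j)$ be computed from the latest data on obstacle $j$. Keep two states $Z=(v,h)$ and $\bar Z=(\bar v,\bar h)$ in $\mathbb R^2\times(0,\infty)$. Initially $v=w(\tilde b_{j-1})$, $h=|v|+\rho$ and $\bar Z=U$. With
$$\omega=\sqrt{h/\lambda^3},\qquad\zeta=x/\omega,\qquad\chi=\psi\Big(\frac{x+\ell}\lambda\Big)\psi\Big(\frac{\ell'-x}\lambda\Big),$$
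the states evolve by
$$\bar Z'=\frac{G(\zeta)}{\lambda\omega}(U-\bar Z),\qquad Z'=g\,(\bar Z-Z),\qquad g=\chi\,\big[1+(\lambda^{-1}-1)\psi(\zeta)\big]\frac{G(\zeta)}\omega. \tag{5.2}$$
The displacement is
$$w=v+mN,\qquad m=h\,\psi(\zeta+2),\qquad N=\nabla\Phi_j(\tilde\gamma(u)-\tilde\xi_j). \tag{5.3}$$
Halt if a stage starts with $\zeta\ge-2$.

3. On the last segment, beginning at $u=\tilde b$, take $w'$ to be a constant vector times $\psi((u-\tilde b)/\lambda)$. Choose the vector so that $w$ ends at zero.

4. Before each time step, check the piece of path about to be travelled. Halt if it meets $y+K_i$ for some $i$ and some $y$ lying in all confidence discs obtained so far for obstacle $i$.

The algorithm uses neither $\xi^\circ$ nor the profile. By step 4 there is no collision on $\mathcal C$, so it is $\delta$-safe for large $n$.

Far from the tangency point, $m=0$ and the vehicle aims at the estimated obstacle with no margin. The margin is switched on in a layer of width $\omega$, which the data determine. Along the arc, the states follow the confidence disc closely.

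### 5.2 Smoothness of the trajectory

From now on fix $\varrho_n\to0$ and an arbitrary sequence of pairs in $\mathcal N(\varrho_n)$. We take $n$ large. On $\mathcal C$, Lemma 2.1(a) applies to $\tilde\xi$, and $\Delta=\xi-\tilde\xi$ satisfies $|\Delta|<\rho$. All constants and $o(1)$ bounds on $\mathcal C$ are deterministic.

By (5.2), each state is a convex combination of initial values and past values of $U$. Hence

$$|y-\tilde\xi_j-v|<h \tag{5.4}$$

for every $y$ lying in all the confidence discs so far, and likewise for $\bar Z$. On $\mathcal C$ this includes $y=\xi_j$. Moreover $R_j\le\bar h\le h$, and all three are nonincreasing within a stage. Induction over the stages gives $h\le C\rho$.

**Lemma 5.1** *On $\mathcal C$ the vehicle never halts. Its path has a continuous unit tangent, and within each stage $|w|\le C\rho$, $|w'|\le C\sqrt\rho$ and $|w''|\le C\lambda$ almost everywhere.*

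**Proof.** Put $Q=|x|+\omega$. Then $G(\zeta)/\omega\asymp1/Q$ and $h\le\lambda^3Q^2$. By (5.4), $|U-\bar Z|+|\bar Z-Z|\le Ch$. From (5.2) we obtain successively

$$|Z'|+|\bar Z'|\le\frac{Ch}{\lambda Q},\quad \frac{|\omega'|}\omega\le\frac C{\lambda Q},\quad|\zeta'|\le\frac{C(1+|\zeta|)}{\lambda Q},\quad|g'|\le\frac C{(\lambda Q)^2},\quad|Z''|\le\frac{Ch}{(\lambda Q)^2}.$$

It follows that $|\zeta''|\le C(\lambda Q)^{-2}$ when $|\zeta|\le2$. Since $N'$ and $N''$ are bounded,

$$|w'|\le\frac{Ch}{\lambda Q}\le C\sqrt h,\qquad|w''|\le\frac{Ch}{(\lambda Q)^2}\le C\lambda. \tag{5.5}$$

The bounds of the lemma are immediate on the last segment. At the start of a stage, $\zeta<-2$ because $\omega=o(1)$, and $w'=0$. At its end, $w'=hN'$ is parallel to $\tilde\gamma'$. So the unit tangent is continuous.

It remains to check step 4. In stage $j$, for $y$ as in (5.4),

$$\Phi_j(X-y)>\Phi_j(\tilde\gamma-\tilde\xi_j)+m-h .$$

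If $\zeta\ge-1$, then $m=h$. If $\zeta<-1$, then $\Phi_j(\tilde\gamma-\tilde\xi_j)\ge cx^2\ge ch/\lambda^3\ge h$. In both cases $\Phi_j(X-y)>0$.

Next consider the segment that leaves obstacle $j$. Let $(v,h)$ be the final state of stage $j$, and put $s=u-\tilde b_j$. We have $w(u)=w(\tilde b_j)+O(\lambda s^2)$. Up to this error, $X-\tilde\xi_j-v$ moves along a tangent to the positively curved convex curve $\{\Phi_j=h\}$. Hence

$$\Phi_j(X-\tilde\xi_j-v)\ge h+cs^2-C\lambda s^2\ge h,$$

and (5.4) again gives $\Phi_j(X-y)>0$. All remaining parts of the path are a fixed distance from obstacle $j$. The whole path is a fixed distance from the obstacles that $\gamma$ does not meet. □

In particular, on $\mathcal C$ we have $dt/du=1+o(1)$, and $X_t$ converges uniformly to $\gamma$. Therefore the information on obstacle $j$ at position $x$ of stage $j$ satisfies

$$I(x)=n\big(J_j(a_j+x)+o(1)\big). \tag{5.6}$$

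This holds uniformly for negative $x$ bounded away from zero, and uniformly over the stage if $\alpha=0$.

### 5.3 Length of the trajectory

The following quantities are used only in the analysis:

$$\alpha'=\min\{\alpha,\tfrac23\},\qquad\beta=\begin{cases}0,&\alpha<1/3,\\2\alpha'-\frac12,&\alpha\ge1/3,\end{cases}\qquad\tau=\lambda^{-4}\rho^{1/(2-\beta)} .$$

Let $\Lambda$ denote any quantity bounded by $C\lambda^{-C}$. Then $\tau^3\le\Lambda\varepsilon^{3/4}$ for $\alpha<1/3$, and $\tau^3\le\Lambda\varepsilon^{3/(5-4\alpha')}$ otherwise. The exponent exceeds $1/(2-2\alpha)$ when $\alpha<1/2$, equals $1$ when $\alpha=1/2$, and exceeds $1$ when $\alpha>1/2$. Thus in all cases

$$\Lambda\tau^3=o(r_n). \tag{5.7}$$

We will use an elementary comparison principle. Suppose that

$$y'\le k(f-y),\qquad f\le(1-\theta)Y,\qquad -Y'\le\theta kY,\qquad k\ge0. \tag{5.8}$$

Then $(y-Y)'\le-k(y-Y)$, so the inequality $y\le Y$ persists once it holds.

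**Lemma 5.2** *On $\mathcal C$, in every stage, $\zeta<-2$ and $I(x)\ge cn|x|^{-2\beta}$ for $x\le-\tau$. Also $h\le\tau^2$ for $x\ge-\tau$.*

**Proof.** Let $x_0$ be the first point where $\zeta=-2$, and put $x_1=\min\{x_0,-\tau\}$. For $x\le x_1$ we have $m=0$ and $h\le x^2$. So (5.4) gives $d_j(X)\le Cx^2$.

If $\alpha\ge1/3$ and $|x|$ is below a small constant, at least $n|x|/2$ readings are taken between $2x$ and $x$. Each has precision at least $c|x|^{-4\alpha'}$, so $I(x)\ge cn|x|^{-2\beta}$. This bound lies below the cap $n^4$. In the other cases it follows from $I\ge np_0$. Thus $R_j\le C\rho|x|^\beta$.

After the initial interval of length $\lambda$, the gains in (5.2) are $1/(\lambda|x|)$ and $1/|x|$. Since $\beta\le5/6$, two applications of (5.8) with $\theta=5/6$ give $h\le C\rho|x|^\beta$ up to $x_1$. At that point

$$h\le C\rho\,\tau^{\beta-2}x_1^2\le C\lambda^4x_1^2<\lambda^3x_1^2/4 .$$

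Hence $x_1\ne x_0$. So $x_1=-\tau$ and $h(-\tau)\le\tau^2$. □

Let $w^*$ be as in Lemma 2.3, and put $e=w-w^*$. Define the convex function

$$F(v,h)=h+|v-\Delta_j| .$$

On the $j$th arc, $|e|$ and $d_j(X)$ are both at most $F(Z)\le2\tau^2$. By (5.5) and $\rho\le\tau$, we have $|e'|\le C\tau$ for $|x|\le\tau$, and $|e'|\le C\tau^2/(\lambda x)$ for $x\ge\tau$. Consequently $\int_{-\tau}^{\ell'}|e'|^2\le\Lambda\tau^3$. Lemma 2.3 now gives, on $\mathcal C$,

$$\mathcal L\le(1+o(1))\mathcal S+\mathcal M+\Lambda\tau^3, \tag{5.9}$$

where the steering cost and the margin cost are

$$\mathcal S=\frac12\sum_j\int_{-\ell}^{-\tau}(\nu\cdot e')^2dx+\frac12\int_{\tilde b_q}^{D(\tilde\xi)}|e'|^2du,\qquad\mathcal M=\sum_j\int_0^{\ell'}\tilde\kappa\,F(Z)\,dx .$$

**Lemma 5.3** *$\mathbb E[\mathcal S;\mathcal C]$ is at most $(1+o(1))r_n$ if $\alpha>1/2$, and is $o(r_n)$ otherwise.*

**Proof.** Let $S$ be the supremum of $|\hat\xi_k-\xi|$ over all times and obstacles. Then $|\Delta|\le S$, and $\mathbb ES^2\le C/n$ by Lemma 3.1(b).

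Each segment starts with $|e|\le2\tau^2$. On its initial interval of length $\lambda$ we have $|e'|\le C(S+\tau^2)$, so $|e|\le C(\lambda S+\tau^2)$ at the end of that interval. On the rest of the last segment, $|e'|\le C(\lambda S+\tau^2)$. These parts contribute $O(\lambda/n+\tau^4)=o(r_n)$ in expectation.

For $-\ell+\lambda\le x\le-\tau$, Lemma 5.2 gives $w=v$ and $v'=(\bar v-v)/|x|$. Also $(w^*)'=(\Delta_j-w^*)/|x|$. With $f=\bar v-\Delta_j$ and $y=\nu\cdot e$ we obtain

$$\frac{(\nu\cdot f)^2}{x^2}=\Big(y'+\frac y{|x|}\Big)^2=y'^2+\Big(\frac{y^2}{|x|}\Big)' .$$

Therefore

$$\int_{-\ell+\lambda}^{-\tau}y'^2\,dx\le\int_{-\ell}^{-\tau}\frac{(\nu\cdot f)^2}{x^2}\,dx+C(\lambda S+\tau^2)^2. \tag{5.10}$$

Let $E(x)$ be the error $\hat\xi_j-\xi_j$ at position $x$, extended as a constant to the left of $-\ell$. Solving (5.2) gives $f(x)=\int E\,d\mu_x$, where $\mu_x$ is the probability measure on $(-\infty,x]$ with

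$$\mu_x((-\infty,s])=(x/s)^{1/\lambda}.$$

Lemmas 3.1(b) and 5.2 give $\mathbb E[|E(s)|^2;\mathcal C]\le C|s|^{2\beta}/n$ for $s\le-\tau$. By Jensen's inequality,

$$\mathbb E[|f(x)|^2;\mathcal C]\le C|x|^{2\beta}/n. \tag{5.11}$$

If $\alpha<1/2$, the integral on the right of (5.10) has expectation on $\mathcal C$ at most $C\tau^{2\beta-1}/n$. This is $O(\tau^3)$, since $1/n\le\rho^2\le\tau^{4-2\beta}$. If $\alpha=1/2$, the expectation is $O(n^{-1}\log n)$. Both are $o(r_n)$.

Let $\alpha>1/2$, and fix $x\in(b_{j-1}-a_j,0)$. The interval $[(1+\sqrt\lambda)x,x]$ has $\mu_x$-measure $1-o(1)$. Its complement contributes $o(1/n)$ in Jensen's inequality, because $|E|\le S$. On this interval and on $\mathcal C$, (5.6) places $I$ between deterministic numbers $V_\pm=(1\pm o(1))nJ_j(a_j+x)$.

For $s$ in the interval, stop $M_k$ at the step in which the vehicle passes $s$, or just before $I_k$ would exceed $V_+$ if that comes first. Each fixed unit component of the stopped martingale has second moment at most $V_+$. On $\mathcal C$, the vector $\nu$ is within $o(1)$ of a deterministic unit vector. Thus

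$$\mathbb E[(\nu\cdot f(x))^2;\mathcal C]\le\frac{V_+}{V_-^2}+o(1/n)=\frac{1+o(1)}{nJ_j(a_j+x)} .$$

Here $\beta>1/2$, so (5.11) allows dominated convergence in (5.10). Summing over $j$ gives the last line of (3.3). □

**Lemma 5.4** *$\mathbb E[\mathcal M;\mathcal C]$ is at most $(1+o(1))r_n$ if $\alpha\le1/2$, and is $o(r_n)$ otherwise.*

**Proof.** Fix a stage and work on $\mathcal C$. Put $x_2=\lambda^{-2}\tau$. The interval $[0,x_2]$ contributes at most $\Lambda\tau^3$. For $x\ge x_2$ we have $\zeta\ge1$, so both gains in (5.2) equal $1/(\lambda x)$ up to $\ell'-\lambda$. By convexity, on that range,

$$F(\bar Z)'\le\frac{F(U)-F(\bar Z)}{\lambda x},\qquad F(Z)'\le\frac{F(\bar Z)-F(Z)}{\lambda x}. \tag{5.12}$$

*A barrier.* If $\alpha=0$, put

$$H^*(x)=\sqrt{\varepsilon/J_j(a_j+x)}+4\tau^2(x_2/x)^2 .$$

If $\alpha>0$, let $H$ be the function $H_j$ of (3.2) with $\alpha'$ in place of $\alpha$. It solves $(H^{-2})'=H^{-2\alpha'}/(c_j^2\varepsilon)$. Let $x_*\ge x_2$ be minimal with $H(x_2^2/4x_*)\ge4\tau^2$, and put

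$$H^*=H\circ\varphi,\qquad\varphi(x)=\begin{cases}x^2/4x_*,&x\le2x_*,\\x-x_*,&x\ge2x_*.\end{cases}$$

Since $0\le\varphi'\le1$,

$$\big((H^*)^{-2}\big)'\le(H^*)^{-2\alpha'}/(c_j^2\varepsilon). \tag{5.13}$$

For every $\alpha$, the function $H^*$ is decreasing, $H^*(x_2)\ge4\tau^2$, and $-(H^*)'\le CH^*/x$.

*The state stays below a multiple of the barrier.* Suppose that always $|\hat\xi_j-\xi_j|\le\iota R_j$, for a fixed $\iota\in(0,1]$. Fix $C_0>(1+\iota)^{1/(1-\alpha')}$. We claim that

$$F(Z)\le C_0H^*\quad\text{on }[x_2,\ell'-\lambda]. \tag{5.14}$$

It holds strictly at $x_2$. Assume that it holds up to some point, and consider $x$ up to that point.

If $\alpha>0$, a reading at position $s\in[x_2,x]$ is taken at distance at most $\min\{2\tau^2,C_0H^*(s)\}$. Its precision is therefore at least $(1-o(1))c_j^{-2}(C_0H^*(s))^{-2\alpha'}$. Readings are spaced $(1+o(1))/n$ apart. Unless the cap $n^4$ has been reached,

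$$R_j(x)^{-2}\ge R_j(x_2)^{-2}+\frac{1-o(1)}{c_j^2\,\varepsilon}\int_{x_2}^{\max\{x_2,\,x-2/n\}}(C_0H^*)^{-2\alpha'}ds .$$

Use (5.13), $R_j(x_2)\le\tau^2\le H^*(x_2)$ and $nx_2\to\infty$. This gives

$$R_j(x)\le(1+o(1))\,C_0^{\alpha'}H^*(x).$$

The same bound holds if the cap has been reached, since then $R_j\le2z/n^2$ while $H^*\ge c\varepsilon^{3/2}$. For $\alpha=0$ it follows from (5.6).

Consequently $F(U)\le(1+\iota)R_j\le(1-3\theta)C_0H^*$ for a fixed $\theta\in(0,1/4)$. At $x_2$ both states have $F\le2\tau^2\le H^*/2$. Applying (5.8) twice to (5.12) gives

$$F(\bar Z)\le(1-2\theta)C_0H^*,\qquad F(Z)\le(1-\theta)C_0H^* .$$

This strict improvement proves (5.14) by continuity. On the final interval of length $\lambda$, convexity and the monotonicity of $R_j$ give $F(Z)\le C_0H^*(\ell'-\lambda)\le(1+o(1))C_0H^*(x)$.

*The integral of the barrier.* For $\alpha=0$, the integral $\int_{x_2}^{\ell'}\tilde\kappa H^*$ is the $j$th term of $r_n$ up to $o(r_n)$.

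For $\alpha>0$ we have $x_*\le x_2+Cx_2^2\tau^{4-4\alpha'}/\varepsilon$. This is at most $\Lambda\tau$ when $\alpha\ge1/3$, and at most $\Lambda\tau^{2/3}$ otherwise. So $x_*\to0$. On $[x_2,2x_*]$ the barrier is proportional to $x^{-1/(1-\alpha')}$. Hence

$$\int_{x_2}^{\ell'}\tilde\kappa H^*dx\le Cx_2\big(\tau^2+H(x_2)\big)+\int_{x_*}^{\ell'-x_*}\tilde\kappa(\tilde a_j+x+x_*)\,H(x)\,dx .$$

For $\alpha\le1/2$, the first term is $o(r_n)$ and the second is asymptotic to the $j$th term of $r_n$. At $\alpha=1/2$ this uses $\log(1/x_*)\sim\frac13\log n$. For $\alpha>1/2$, we have $H(x_2)\le C\tau^2$, and $H$ decays with an exponent larger than one. The whole expression is then at most $\Lambda\tau^3$.

Finally, on $\mathcal C$ we can take $\iota=1$ and $C_0=9$. This settles $\alpha>1/2$, and gives $\mathcal M\le Cr_n$ in all cases. On $\mathcal C'$ we can take $\iota$ arbitrarily small and $C_0$ arbitrarily close to one. Since $\mathbb P(\mathcal C')\to1$, the lemma follows. □

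Combining these lemmas gives our main result.

**Theorem 5.1** *Consider the model of Section 3. Let $\xi^\circ$ be a regular configuration whose shortest path meets at least one obstacle. Let the profile have exponent $\alpha\ge0$, and let $\delta$ satisfy (3.1). With $r_n$ given by (3.3),*

$$\lim_{\varrho\downarrow0}\liminf_{n\to\infty}\frac{\mathcal R_n(\varrho)}{r_n}=\lim_{\varrho\downarrow0}\limsup_{n\to\infty}\frac{\mathcal R_n(\varrho)}{r_n}=1 .$$

*The procedure of Section 5.1, which depends on neither $\xi^\circ$ nor the profile, is $\delta$-safe for large $n$. For every $\varrho_n\to0$ it satisfies*

$$\sup_{\mathcal N(\varrho_n)}\mathbb E\mathcal L\le(1+o(1))\,r_n .$$

*Uniformly on $\mathcal N(\varrho_n)$, for large $n$ and with probability at least $1-\delta$, its trajectory reaches $B$, is $C^1$, has curvature at most $\max\kappa+o(1)$ almost everywhere, and lies within $O(\sqrt\varepsilon)$ of the true shortest path.*

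**Proof.** Lemmas 4.2 and 4.3 give the lower bound for every $\varrho>0$. Safety follows from step 4 and (5.1). The assertions on the trajectory follow from Lemmas 5.1 and 2.1(a).

Outside $\mathcal C$ the loss is at most one, and $\delta=o(1/n)=o(r_n)$. On $\mathcal C$, combine (5.9), (5.7) and Lemmas 5.3 and 5.4. This gives $\mathbb E\mathcal L\le(1+o(1))r_n$ along every sequence of pairs in $\mathcal N(\varrho_n)$, and hence uniformly. Since $\varrho_n\to0$ was arbitrary, a diagonal argument gives the iterated upper limit. □

## 6 Conclusion

In this model, the question raised in [7] has an asymptotically exact answer. The readings should be weighted by their precisions. The vehicle should aim at the estimated obstacle and add its safety margin only shortly before the tangency point. For $\alpha\le1/2$ the cost of noise is paid along the arcs, as clearance. For $\alpha>1/2$ it is paid along the segments, as heading error. Smoothness of the trajectory and ignorance of the profile cost nothing to first order.

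The following situations are not covered.

1. *Other observation models.* The errors here are isotropic and conditionally unbiased, with reported variances. The initial map is essential to our procedure, since it selects the route.

2. *A trusted calibration.* Lemma 4.1 needs safety only against shifts of order $\sqrt\varepsilon$ that leave the sensor rule unchanged. A vehicle allowed to stake its safety on an exact law for the variance faces a different problem.

3. *Other geometries.* The threshold $1/2$ is tied to the quadratic contact (2.1). Corners, ties between routes, unknown shapes and higher dimensions need a separate analysis.
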